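# Balanced Projection Scores and the Exact Sparsity Range for Treatment Effects in High-Dimensional Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a treatment effect in a quantile regression with $q$ confounders, of which $s$ enter the quantile function and $s_h$ enter the linear projection of each treatment. The projection score theorem of Cheng, Feng, Huang and Liu (2022) gives asymptotic normality when $(s\vee s_h)^2\log q=o(n^{1/2})$. Assuming that the projection residual is mean independent of the confounders and the error, we find the minimax rate jointly in $s$, $s_h$ and the smoothness of the error density, with no logarithmic gap. A balanced projection score attains this rate, and it is asymptotically normal in exactly the range where any estimator can be. The range is strictly larger than the product range of double machine learning, and it allows either sparsity to be almost linear in $n$. Unlike the range for mean regression, it is not symmetric in $s$ and $s_h$. We also enlarge the sparsity range under the weaker orthogonality condition of Cheng et al.

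**Key words and phrases:** Approachability, heteroscedasticity, minimax rate, projection score, quantile regression.

## 1. Introduction

Quantile regression (Koenker and Bassett (1978)) measures how a treatment moves a chosen part of the response distribution. In observational data, the effect must be adjusted for confounders, which may outnumber the observations. Two sparsity levels then matter: the number $s$ of confounders in the quantile function, and the number $s_h$ in the projection of a treatment on the confounders. This paper asks which pairs $(s,s_h)$ permit root-$n$ inference.

For mean regression, the question is well understood. The debiased estimators of Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014) require $s\log q=o(n^{1/2})$. Cross-fitting gives the product condition $ss_h(\log q)^2=o(n)$ (Chernozhukov et al. (2018)). For Gaussian designs, Javanmard and Montanari (2018) and Bellec and Zhang (2022) showed that only the smaller sparsity needs to be $o(n^{1/2}/\log q)$, and Cai and Guo (2017) proved lower bounds at this order. Bradic, Wager and Zhu (2019) obtained a similar robustness for average treatment effects. Gu et al. (2026) and Hu and Simchi-Levi (2026) improved the product rate for partially linear mean models with black-box learners.

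The known conditions for quantile regression are stronger. Belloni, Chernozhukov and Kato (2019) used a density-weighted projection. In the arXiv version of their paper, both sparsities are $o(n^{1/3})$ up to logarithms, and neighboring quantile functions are approximately sparse as well. Giessing and Wang (2023) also used sparse models at neighboring levels, together with a sparse approximation of a density-weighted direction. Yan, Wang and Zhang (2023) debiased a smoothed estimator. Sun and Xia (2025) needed no sparse projection and gave minimax results for their intervals. They assumed sparse linear quantiles over a range of levels, and their remainder $s^{7/6}(\log q)^{5/3}n^{-5/6}$ requires $s=o(n^{2/7})$ up to logarithms. Jacobson, Ham and Sherwood (2026) obtained tests under a minimum signal condition. These five papers allow general heteroscedasticity, so their models and ours are not nested.

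Our starting point is Cheng et al. (2022). They model one quantile level, use the unweighted projection, and assume that its residual stays nearly orthogonal to the confounders after weighting by the error density. Their Theorem 2 gives asymptotic normality for a density that is Hölder of order $1/2$, provided that $(s\vee s_h)^2\log q=o(n^{1/2})$.

We modify their score and obtain the same limit law on a much larger set of sparsities. When the projection residual is mean independent of the confounders and the error, we prove matching upper and lower bounds for every Hölder order $\alpha\ge1/2$. To describe them, write $s\log q=n^{\xi}$ and $s_h\log q=n^{\xi_h}$, and take $\alpha=1/2$. Root-$n$ normal inference is possible exactly when $(\xi,\xi_h)$ lies strictly on the origin's side of the polygonal line through

$$
(1,\tfrac12),\quad(\tfrac12,\tfrac12),\quad(\tfrac12,\tfrac23),\quad(\tfrac37,\tfrac57),\quad(\tfrac13,1).\tag{1.1}
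$$

For $q$ polynomial in $n$, the range of Cheng et al. is the square $\xi\vee\xi_h<1/4$, and the product range is the triangle $\xi+\xi_h<1$. The mean regression condition $\xi\wedge\xi_h<1/2$ is not sufficient here: the point $(0.8,0.45)$ is attainable, but $(0.45,0.8)$ is not. To our knowledge, the joint rate has not been determined before.

Several ingredients come from earlier work. Adjusting a nuisance estimate to satisfy moment equations is the idea behind calibrated estimation (Tan (2020); Bradic, Wager and Zhu (2019)). Our adjustment is a potential-based version of approachability (Blackwell (1956); Cesa-Bianchi and Lugosi (2006)). Okoroafor, Kleinberg and Kim (2025) used approachability to enforce moment constraints in prediction, and Deshpande et al. (2018) built debiasing weights sequentially. The matrix $\hat M$ below plays a role like that of the decorrelating matrix of Javanmard and Montanari (2014). The Gaussian part of our lower bound follows Cai and Guo (2017), and we add a heteroscedastic perturbation that couples two sparse directions.

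Section 2 defines the estimator, and Section 3 states the upper and lower bounds. Sections 4 and 5 treat variance estimation and computation, and Section 6 concludes. The proofs are in the Supplementary Material that follows.

## 2. Balanced Projection Score Estimation

We observe $n$ independent copies of $(y,x,z)$, where $x\in\mathbb R^d$ with $d$ fixed, and $z\in\mathbb R^q$ may contain an intercept. Put $w=(x',z')'$ and $\theta_0=(\beta_0',\eta_0')'$. For a fixed $\tau\in(0,1)$, the model is

$$
y=x'\beta_0+z'\eta_0+\varepsilon,\qquad P(\varepsilon\le0\mid w)=\tau.\tag{2.1}
$$

Let $F(\cdot|w)$ and $f(\cdot|w)$ be the conditional distribution function and density of $\varepsilon$. Let $\psi_\tau(t)=\tau-I(t<0)$ and $\rho_\tau(t)=t\psi_\tau(t)$, and define

$$
\Sigma=E(zz'),\quad H_0=E(xz')\Sigma^{-1},\quad u=x-H_0z,\quad J=E\{f(0|w)zz'\}.
$$

We write $\|\cdot\|$ for the Euclidean or operator norm, and $|\cdot|_\infty$ for the largest absolute entry. Given sparsity bounds $s,s_h$ and a smoothness index $\alpha\ge1/2$, set

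$$
\ell=\Big(\frac{\log q}{n}\Big)^{1/2},\quad r=s^{1/2}\ell,\quad r_h=s_h^{1/2}\ell,\quad \nu=\frac{2\alpha}{2\alpha+1},\quad\bar\alpha=\alpha\wedge1 .
$$

Note that $1/2\le\nu\le\bar\alpha$.

Split the sample into four folds of size $N=n/4$, discarding at most three observations. Let $\mathbb P_j$ denote the average over fold $j$. With $\lambda=A_0\ell$, the initial estimators are

$$
\tilde\theta=\operatorname*{argmin}_\theta\ \mathbb P_1\rho_\tau(y-w'\theta)+\lambda\|\theta\|_1,\qquad
\tilde H=\operatorname*{argmin}_H\ \tfrac12\mathbb P_1\|x-Hz\|^2+\lambda\sum_{j,k}|H_{jk}|.\tag{2.2}
$$

Write $\tilde\theta=(\tilde\beta',\tilde\eta')'$. For $H\in\mathbb R^{d\times q}$ and $g\in\mathbb R^q$, define

$$
\Psi_j(\beta)=\mathbb P_j\big[(x-Hz)\{\psi_\tau(y-x'\beta-z'\tilde\eta)-z'g\}\big],\tag{2.3}
$$

and let $\hat\beta_j(H,g)$ minimize $\|\Psi_j(\beta)\|$ over $\|\beta-\tilde\beta\|\le2A_1r$. Here and below, $A_0,A_1,A_2$ are tuning constants.

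The choice $(H,g)=(\tilde H,0)$ is a split-sample form of the score of Cheng et al. (2022). The leading bias of (2.3) is

$$
-(H_0-H)\{J(\tilde\eta-\eta_0)+\Sigma g\},
$$

which has order $rr_h$ for that choice. We reduce it by adjusting $g$ or $H$. Adjusting $g$ needs no density estimate. Adjusting $H$ needs information about $J$, and this difference causes the asymmetry in (1.1).

All adjustments use one *balancing recursion*. Its inputs are matrices $(V_i,W_i)$, $i=1,\dots,N$, computed from one fold, a finite set $\mathcal T$ of pairs of vectors, a radius $\varrho$, and a number $b\in(0,1]$. Put $\gamma=(b\log|\mathcal T|/N)^{1/2}$ and $S_0=0$. At step $i$, take the compact singular value decomposition

$$
\Pi_i=\sum_{(a,v)\in\mathcal T}\sinh(\gamma\,a'S_{i-1}v)\,av'=U_1\Lambda U_2',
$$

and set

$$
G_i=\varrho\,U_1U_2',\qquad S_i=S_{i-1}+V_i-G_iW_i,\tag{2.4}
$$

with $G_i=0$ if $\Pi_i=0$. The output is $\bar G=N^{-1}\sum_iG_i$. It has norm at most $\varrho$. Lemma 2 shows that it nearly solves the population equation $EV=G\,EW$ in the directions $\mathcal T$, even if the exact solution is dense.

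Let $\mathcal B=\{v\in\mathbb R^q:\|v\|\le1,\ \|v\|_1\le s_h^{1/2}\}$. For each support of size $s_h$, take a $1/2$-net of its unit ball with at most $5^{s_h}$ points, and let $\mathcal N$ be the union of these nets. Let $K$ be continuously differentiable and supported on $[-1,1]$, with $\int K=1$ and $\int t^jK(t)\,dt=0$ for integers $1\le j<\alpha$. Write $\kappa=b^{-1}K\{(y-w'\tilde\theta)/b\}$.

The estimator is computed in three steps.

**(S1)** Compute (2.2) on fold 1.

**(S2)** Compute $(\hat H,\hat g)$ according to the regime.

*Regime I: $r_h\le r$.* Let $\check\beta=\hat\beta_2(\tilde H,0)$. Run (2.4) on fold 3 with
$$V=\psi_\tau(y-x'\check\beta-z'\tilde\eta)z',\quad W=zz',\quad \varrho=A_2r,\quad b=1,$$
where $\mathcal T$ consists of the pairs of coordinate vectors. Set $\hat H=\tilde H$ and $\hat g=\bar G'$.

*Regime II: $r<r_h\le r^{1/2}$.* Run (2.4) on fold 2 with
$$V=\kappa zz',\quad W=zz',\quad\varrho=A_2,\quad b=r_h^{2/(2\alpha+1)},\quad \mathcal T=\mathcal N\times\mathcal N,$$
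and call the output $\hat M$. Let $\hat H$ minimize $|\hat M\,\mathbb P_3\{z(x-Hz)'\}|_\infty$, subject to every row of $H-\tilde H$ lying in $A_1r_h\mathcal B$. Set $\hat g=0$.

*Regime III: $r_h>r^{1/2}$.* Run (2.4) on fold 2 with
$$V=\kappa(x-\tilde Hz)z',\quad W=\kappa zz',\quad\varrho=A_2r_h,\quad b=(r/r_h)^{2/(2\alpha+1)},$$
where $\mathcal T$ consists of the pairs of coordinate vectors. Set $\hat H=\tilde H+\bar G$ and $\hat g=0$.

**(S3)** Compute $\hat\beta_4(\hat H,\hat g)$. Repeat the procedure for the four cyclic orderings of the folds, and let $\hat\beta$ be the average of the four results.

## 3. Asymptotic Properties

Throughout, $q\to\infty$, $2\le s,s_h\le q$, and $(s\vee s_h)\log q=o(n)$. For a fixed constant $C_0$, we use the following assumptions.

**(A1)** $\lambda_{\min}\{E(ww')\}\ge1/C_0$, and $E\exp\{(a'w)^2/C_0\}\le2$ for all unit vectors $a$.

**(A2)** $\eta_0$ has at most $s$ nonzero entries, and each row of $H_0$ has at most $s_h$.

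**(A3)** For all $w$, $\sup_tf(t|w)\le C_0$ and $f(0|w)\ge1/C_0$. There is a polynomial $T_w$ of degree less than $\alpha$, with coefficients bounded by $C_0$, such that $|f(t|w)-T_w(t)|\le C_0|t|^\alpha$ for $|t|\le1$.

**(A4)** $E(u\mid z,\varepsilon)=0$.

Assumption (A1) replaces the Gaussian confounders of Cheng et al. (2022) by a sub-Gaussian design. For $\alpha=1/2$, Assumption (A3) is their density condition together with a global bound on $f$. No smoothness in $w$ is required, and no other quantile level is modeled.

Assumption (A4) holds if $E(x|z)$ is linear and $x$ is independent of $\varepsilon$ given $z$. This is the situation of an unconfounded treatment with a constant effect, and the error law may depend on all the confounders. It is stronger than the orthogonality condition of Cheng et al., to which we return in Theorem 3.

Let $\mathcal P_n$ be the class of laws satisfying (2.1) and (A1)–(A4). Define

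$$
Q=E\{f(0|w)ux'\},\qquad D=\tau(1-\tau)E(uu'),\qquad\Omega=Q^{-1}DQ'^{-1},
$$

and

$$
R_n=\begin{cases}
r_h^2,& r_h\le r,\\
r^2+r\,r_h^{1+\nu},& r<r_h\le r^{1/2},\\
r^{1+\nu}r_h^{1-\nu},& r_h>r^{1/2}.
\end{cases}\tag{3.1}
$$

The constants $A_0,A_1,A_2$ are taken sufficiently large, in this order, depending only on $C_0,\tau,d,\alpha$ and $K$.

**Theorem 1.** *Uniformly over $\mathcal P_n$,*

$$
\hat\beta-\beta_0=Q^{-1}\frac1n\sum_{i=1}^nu_i\psi_\tau(\varepsilon_i)+O_p(R_n)+o_p(n^{-1/2}).\tag{3.2}
$$

*In particular, if $n^{1/2}R_n\to0$, then $n^{1/2}\Omega^{-1/2}(\hat\beta-\beta_0)\xrightarrow{L}N(0,I_d)$ uniformly over $\mathcal P_n$.*

The covariance $\Omega$ is the one in Theorem 2 of Cheng et al. (2022), so splitting and balancing cost nothing to first order. The next result shows that neither the rate nor the range can be improved.

**Theorem 2.** *Let $C_0$ be sufficiently large, depending on $\tau$ and $\alpha$. Suppose that $q\ge(s\vee s_h)^{2+\epsilon}$ and $(s\wedge s_h)\log q\le n^{1-\epsilon}$ for a fixed $\epsilon>0$.*

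*(i) There is $c>0$ such that, with the infimum taken over all estimators,*
$$
\liminf_{n\to\infty}\ \inf_T\sup_{P\in\mathcal P_n}P\{\|T-\beta_0\|\ge c(n^{-1/2}+R_n)\}\ge\tfrac14 .
$$

*(ii) If $n^{1/2}R_n\not\to0$, there are no estimator $T$ and uniformly bounded positive definite matrices $\Omega_P$ such that $n^{1/2}\Omega_P^{-1/2}(T-\beta_0)\xrightarrow{L}N(0,I_d)$ uniformly over $\mathcal P_n$.*

*Both statements remain true on the subclass in which $z$ consists of an intercept and independent standard normal variables, and $u$ is Gaussian and independent of $(z,\varepsilon)$.*

Thus the minimax rate is $n^{-1/2}+R_n$. For exponents $\xi,\xi_h\in(0,1)$ as in Section 1, the condition $n^{1/2}R_n\to0$ holds if and only if at least one of the following does:

$$
\begin{aligned}
&\text{(a)}\quad \xi_h<1/2;\\
&\text{(b)}\quad \xi<1/2\ \text{ and }\ \xi+(1+\nu)\xi_h<1+\nu;\\
&\text{(c)}\quad \xi<1/2\ \text{ and }\ (1+\nu)\xi+(1-\nu)\xi_h<1.
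\end{aligned}
$$

Setting $\nu=1/2$ gives (1.1). As $\alpha\to\infty$, the range increases to the mean regression range $\xi\wedge\xi_h<1/2$, but it is strictly smaller for every finite $\alpha$.

We now replace (A4) by a population form of Assumptions (A5) and (A6) of Cheng et al. (2022).

**(A4′)** $|E\{f(0|w)uz'\}|_\infty\le\omega_n$, where $\omega_n=o\{s^{-1}(\log q)^{-1/2}\}$, and $\|Q^{-1}\|\le C_0^2$.

**Theorem 3.** *In Step (S2), take $(\hat H,\hat g)=(\tilde H,0)$ if $s_h\le s$, and use the construction of Regime II if $s_h>s$. Uniformly under (2.1), (A1)–(A3) and (A4′), the conclusions of Theorem 1 hold with $R_n$ replaced by $r^{1+\bar\alpha}+r\,r_h^{1+\nu}$.*

For $\alpha=1/2$, asymptotic normality therefore holds when

$$
s\log q=o(n^{1/3})\qquad\text{and}\qquad s^2s_h^3(\log q)^5=o(n^3).
$$

Whenever $\log q=O(n^{1/6})$, these conditions are implied by the sparsity condition of Cheng et al. For a Lipschitz density, the range is $\xi<1/2$ and $3\xi+5\xi_h<5$. Both ranges include points beyond the product condition. We do not claim that Theorem 3 is sharp.

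## 4. Variance Estimation

Compute $\kappa$ with $b=n^{-1/3}$, and let

$$
\hat Q=\mathbb P_4\{\kappa(x-\tilde Hz)x'\},\quad \hat D=\tau(1-\tau)\mathbb P_4\{(x-\tilde Hz)(x-\tilde Hz)'\},\quad\hat\Omega=\hat Q^{-1}\hat D\hat Q'^{-1}.
$$

**Theorem 4.** *Under (2.1), (A1)–(A3), and either (A4) or (A4′), $\hat\Omega-\Omega=o_p(1)$ uniformly.*

Hence Wald regions based on $\hat\Omega$ have asymptotically exact coverage throughout the normality ranges of Theorems 1 and 3.

## 5. Computation

In Regimes I and III, the recursion takes $O(nq)$ arithmetic operations. The score (2.3) is constant on the faces of an arrangement of $N$ hyperplanes in $\mathbb R^d$, so its norm can be minimized in polynomial time for fixed $d$.

In Regime II, the set $\mathcal N$ is exponentially large, and we do not know a polynomial-time substitute. However, the proof for Regime III uses only $s=o(s_h)$. That construction can therefore be run whenever $s=o(s_h)$, with remainder $r^{1+\nu}r_h^{1-\nu}$. For $\alpha=1/2$, polynomial time thus suffices in all of the range (1.1) outside the triangle with vertices $(1/2,1/2)$, $(1/2,2/3)$ and $(3/7,5/7)$.

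## 6. Conclusion

Under mean independence of the projection residual, we have determined the minimax rate and the exact range of root-$n$ normal inference as functions of both sparsities. A sparse treatment model compensates for a nearly dense quantile model. A sparse quantile model compensates only in part for a nearly dense treatment model, by an amount that depends on the smoothness of the error density.

The tuning uses the class parameters $s$, $s_h$, $\alpha$ and $C_0$. Adaptation to these parameters and efficient computation in Regime II remain open.

## Supplementary Material

We argue along an arbitrary sequence of laws satisfying the assumptions, which gives uniformity. The constants $c,C$ do not depend on $n$ or on the law, and "w.h.p." means with probability tending to one. When a fold is analyzed, we condition on the earlier folds and on the high-probability events already obtained for them. Expectations then treat earlier estimates as fixed.

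### P1. Preliminary bounds

By (A1), $\|H_0\|\le C$. For any scalar variable $X$, the Cauchy–Schwarz inequality gives

$$
\|E(Xw)\|+\|E(Xww')\|\le C\|X\|_{L_2}.\tag{P.1}
$$

By (A3), for all $t$,

$$
|f(t|w)-f(0|w)|\le C\min(|t|^{\bar\alpha},|t|^{1/2}),\qquad E\{\psi_\tau(\varepsilon-t)|w\}=-f(0|w)t+O(|t|^{1+\bar\alpha}).\tag{P.2}
$$

Since $|\kappa|\le C/b$ and $E(|\kappa|\mid w)\le C$, vectors $a,v$ of bounded norm satisfy

$$
E|\kappa(a'w)(v'w)|^k\le k!\,C^kb^{1-k},\qquad k\ge2.\tag{P.3}
$$

The same bound holds with $\kappa=b=1$.

Split $v\in\mathcal B$ into blocks of $s_h$ entries in decreasing order of magnitude. The norms of the blocks sum to at most $\|v\|+s_h^{-1/2}\|v\|_1\le2$. A unit ball lies in twice the convex hull of any of its $1/2$-nets. Hence $\mathcal B\subset4\operatorname{conv}(\mathcal N)$, and

$$
\|M\|_{\mathcal B}:=\sup_{a,v\in\mathcal B}|a'Mv|\le16\max_{a,v\in\mathcal N}|a'Mv|,\qquad q\le|\mathcal N|\le(5q)^{s_h}.\tag{P.4}
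$$

Recall that $E(zu')=0$. For a fixed matrix $M$ of bounded norm, Bernstein's inequality and a union bound give, w.h.p.,

$$
\|M\{\mathbb P_j(zz')-\Sigma\}\|_{\mathcal B}\le Cr_h,\qquad|M\,\mathbb P_j(zu')|_\infty\le C\ell.\tag{P.5}
$$

The rates in the first lemma are standard (Belloni and Chernozhukov (2011); Bickel, Ritov and Tsybakov (2009)). We prove them under our assumptions.

**Lemma 1.** *Under (A1)–(A3), w.h.p., $\|\tilde\theta-\theta_0\|\le A_1r$, $\|\tilde\theta-\theta_0\|_1\le A_1s^{1/2}r$, and every row of $\tilde H-H_0$ lies in $A_1r_h\mathcal B$.*

*Proof.* Let $\mathcal L_n(\delta)=\mathbb P_1\{\rho_\tau(\varepsilon-w'\delta)-\rho_\tau(\varepsilon)\}$. Its mean is
$$\mathcal L(\delta)=E\int_0^{w'\delta}\{F(t|w)-\tau\}\,dt.$$
By (P.2), $f$ is bounded below on a fixed neighborhood of zero. With the fourth-moment bound from (A1), this gives $\mathcal L(\delta)\ge c\|\delta\|^2$ for small $\|\delta\|$. Convexity then gives $\mathcal L(\delta)\ge c_1\min(\|\delta\|^2,\|\delta\|)$ for all $\delta$.

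Put $k=s+d$, $\varrho_1=9k\lambda/c_1$, and $Z=\sup_{\|\delta\|_1\le\varrho_1}|\mathcal L_n(\delta)-\mathcal L(\delta)|$. The loss is 1-Lipschitz. Symmetrization and contraction (Ledoux and Talagrand (1991), Lemma 6.3 and Theorem 4.12) give, with independent random signs $\sigma$ and any $t>0$,

$$
Ee^{tZ}\le E\exp\{4t\varrho_1|\mathbb P_1(\sigma w)|_\infty\}\le2(q+d)\exp(Ct^2\varrho_1^2/n).
$$

For large $A_0$, it follows that $Z\le\lambda\varrho_1/2$ w.h.p.

Suppose that, on this event, $\|\tilde\theta-\theta_0\|_1>\varrho_1$. By convexity, some $\delta$ with $\|\delta\|_1=\varrho_1$ satisfies $\mathcal L_n(\delta)+\lambda(\|\theta_0+\delta\|_1-\|\theta_0\|_1)\le0$. Therefore
$$\mathcal L(\delta)+\lambda\varrho_1/2\le2\lambda k^{1/2}\|\delta\|.$$
Since $\lambda k^{1/2}\to0$, this forces $\|\delta\|\le2\lambda k^{1/2}/c_1$, and then $\varrho_1\le8k\lambda/c_1$, a contradiction. Thus $\|\tilde\theta-\theta_0\|_1\le\varrho_1$ and $\mathcal L(\tilde\theta-\theta_0)\le3\lambda\varrho_1/2\le Cr^2$. This proves the first two claims.

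By (P.5), $|\mathbb P_1(zu')|_\infty\le\lambda/2$ w.h.p. The basic Lasso inequality then shows that each row $v$ of $\tilde H-H_0$ satisfies
$$\|v\|_1\le4s_h^{1/2}\|v\|,\qquad\mathbb P_1(z'v)^2\le3\lambda s_h^{1/2}\|v\|.$$
Since $v\in4\|v\|\mathcal B$, (P.5) gives $\mathbb P_1(z'v)^2\ge(C_0^{-1}-Cr_h)\|v\|^2$. The last claim follows. ∎

**Lemma 2.** *Let $(V_i,W_i)$ be independent copies of $(V,W)$, where $EW$ is symmetric and $\|EV\|\le\varrho\,\lambda_{\min}(EW)$. Suppose that*
$$E|a'(V-GW)v|^k\le k!\,C^kb^{1-k}$$
*for all $k\ge2$, $(a,v)\in\mathcal T$ and $\|G\|\le\varrho$. If $|\mathcal T|\to\infty$ and $\log|\mathcal T|=o(nb)$, then w.h.p.*

$$
\max_{(a,v)\in\mathcal T}|a'(EV-\bar G\,EW)v|\le C\Big(\frac{\log|\mathcal T|}{nb}\Big)^{1/2}.
$$

*Proof.* Let $X_i=V_i-G_iW_i$. The matrices $\Pi_i$ and $G_i$ depend only on earlier observations, so the conditional mean of $X_i$ given the past is $\mu_i=EV-G_iEW$. By (2.4),

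$$
\operatorname{tr}(\Pi_i'\mu_i)\le\|EV\|\operatorname{tr}\Lambda-\varrho\operatorname{tr}\{\Lambda U_2'(EW)U_2\}\le0.\tag{P.6}
$$

Let $\Gamma_i=\sum_{\mathcal T}\cosh(\gamma a'S_iv)$. For real $t$ and $\delta$,

$$
\cosh(t+\delta)\le\cosh t+\delta\sinh t+(e^{|\delta|}-1-|\delta|)\cosh t .
$$

Apply this with $t=\gamma a'S_{i-1}v$ and $\delta=\gamma a'X_iv$, and sum over $\mathcal T$. By (P.6), the sum of the linear terms has nonpositive conditional mean. Since $\gamma/b\to0$, the conditional mean of $e^{|\delta|}-1-|\delta|$ is at most

$$
b\sum_{k\ge2}(C\gamma/b)^k\le C\gamma^2/b=C\log|\mathcal T|/N .
$$

Hence $E\Gamma_N\le|\mathcal T|^{1+C}$. By Markov's inequality, $\max_{\mathcal T}|a'S_Nv|\le C\gamma^{-1}\log|\mathcal T|$ w.h.p.

The same argument applies to the partial sums of $X_i-\mu_i$, whose linear terms have conditional mean zero. Subtracting, we get $\max_{\mathcal T}|a'(\sum_i\mu_i)v|\le C\gamma^{-1}\log|\mathcal T|$ w.h.p. Finally, $\sum_i\mu_i=N(EV-\bar G\,EW)$. ∎

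**Lemma 3.** *Assume (A1) and (A3). Let $\|\tilde\theta-\theta_0\|\le A_1r$ and $r\le b^{\alpha+1/2}\le1$. Then $J_b=E(\kappa zz')$ satisfies $\|J_b-J\|\le Cb^\alpha$. Under (A4), moreover, $\|E(\kappa uz')\|\le Crb^{-1/2}$, and (A4′) holds with $\omega_n=0$.*

*Proof.* Let $k_w(t)=\int K(v)f(t+bv|w)\,dv$, so that $E(\kappa|w)=k_w\{w'(\tilde\theta-\theta_0)\}$. The moment conditions on $K$ give $|k_w(0)-f(0|w)|\le Cb^\alpha$. Differentiating the kernel, and using $\int K'=0$ and (P.2), we obtain

$$
|k_w'(t)|=b^{-1}\Big|\int K'(v)\{f(t+bv|w)-f(0|w)\}\,dv\Big|\le Cb^{-1}(b+|t|)^{1/2}.
$$

Since $\alpha\ge1/2$, we have $r\le b$. Therefore

$$
\|E(\kappa|w)-k_w(0)\|_{L_2}\le Crb^{-1/2}\le Cb^\alpha,\tag{P.7}
$$

and (P.1) proves the first claim.

Under (A4), $E\{k_w(0)uz'\}=E\{b^{-1}K(\varepsilon/b)uz'\}=0$ for every $b$. Together with (P.1) and (P.7), this proves the second claim. Letting $b\to0$ in the same identity gives $E\{f(0|w)uz'\}=0$. Hence $Q=E\{f(0|w)uu'\}$, whose eigenvalues are at least $C_0^{-2}$. ∎

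**Lemma 4.** *Assume (A1), (A3) and $\|Q^{-1}\|\le C$. Fix $\tilde\theta,H,g$ with $\|\tilde\theta-\theta_0\|\le A_1r$, $\|H-H_0\|\le Cr_h$ and $\|g\|\le Cr$. Let $\Psi(\beta)=E\Psi_j(\beta)$. Then*

$$
\hat\beta_j(H,g)-\beta_0=Q^{-1}\mathbb P_j\{u\psi_\tau(\varepsilon)\}+O_p(\|\Psi(\beta_0)\|)+o_p(n^{-1/2}).
$$

*Proof.* The search region lies in $\{\|\beta-\beta_0\|\le3A_1r\}$. The summand of $\Psi_j(\beta)$, minus $u\psi_\tau(\varepsilon)$, equals

$$
(x-Hz)\{\psi_\tau(y-x'\beta-z'\tilde\eta)-\psi_\tau(\varepsilon)\}+(H_0-H)z\psi_\tau(\varepsilon)-(x-Hz)z'g .
$$

The last two terms do not depend on $\beta$ and have $L_2$ norm $o(1)$. Their centered averages are thus $o_p(n^{-1/2})$.

For the first term, we use Corollary 5.1 of Chernozhukov, Chetverikov and Kato (2014). It concerns a class with envelope $\bar F$ whose uniform $L_2$ covering numbers at radius $t\|\bar F\|_{L_2}$ are at most $(A/t)^v$. If $\sup_\varphi E\varphi^2\le\sigma^2\le E\bar F^2$ and $l=v\log(A\|\bar F\|_{L_2}/\sigma)$, it states that

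$$
E\sup_\varphi N^{1/2}|(\mathbb P_j-E)\varphi|\le C\big\{\sigma l^{1/2}+N^{-1/2}\,l\,\|\max_{i\le N}\bar F_i\|_{L_2}\big\}.
$$

Each coordinate of the first term depends on $\beta$ only through the indicator of a half-space in $(y-z'\tilde\eta,x)\in\mathbb R^{d+1}$. Hence $A$ and $v$ depend only on $d$. The envelope $1+\|x-Hz\|$ has bounded fourth moment, and the bound on $f$ allows $\sigma^2=Cr$. Since $r\ge n^{-1/2}$, the right side is at most $C\{r\log(1/r)\}^{1/2}+Cn^{-1/4}\log n=o(1)$.

Next,
$$\Psi(\beta)-\Psi(\beta_0)=-E\{\bar f\,(x-Hz)x'\}(\beta-\beta_0),$$
where $\bar f$ is the average of $f(\cdot|w)$ between $z'(\tilde\eta-\eta_0)$ and $z'(\tilde\eta-\eta_0)+x'(\beta-\beta_0)$. By (P.1) and (P.2), the matrix in this identity is $Q+O(r^{1/2}+r_h)$.

Put $\beta^*=\beta_0+Q^{-1}\mathbb P_j\{u\psi_\tau(\varepsilon)\}$, so that $\beta^*-\beta_0=O_p(n^{-1/2})$. We have shown that, uniformly on the search region,

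$$
\Psi_j(\beta)=\Psi(\beta_0)-\{Q+o(1)\}(\beta-\beta^*)+o_p(n^{-1/2}).
$$

Because $n^{1/2}r\to\infty$, the point $\beta^*$ is in the region w.h.p. Hence
$$\|\Psi_j(\hat\beta_j)\|\le\|\Psi_j(\beta^*)\|\le\|\Psi(\beta_0)\|+o_p(n^{-1/2}).$$
Evaluating the expansion at $\hat\beta_j$ completes the proof. ∎

### P2. Proof of Theorem 1

Work on the event of Lemma 1, and write $\delta=\tilde\eta-\eta_0$ and $\Delta=H_0-\hat H$. In every regime, $\|\Delta\|\le Cr_h$ and $\|\hat g\|\le Cr$ by construction. Since $E(uz')=0$, the population score at $(\hat H,\hat g)$ is

$$
\Psi(\beta_0)=E\{u\psi_\tau(\varepsilon-z'\delta)\}+\Delta\big[E\{z\psi_\tau(\varepsilon-z'\delta)\}-\Sigma\hat g\big].\tag{P.8}
$$

The first term vanishes by (A4). We show that the second has norm at most $CR_n$ w.h.p.

*Regime I.* At $(\tilde H,0)$, the second term of (P.8) has norm at most $Crr_h$, by (P.1) and the bound on $f$. Lemma 4 gives $\|\check\beta-\beta_0\|=O_p(n^{-1/2}+rr_h)=o_p(r_h)$. Thus, w.h.p.,

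$$
\|EV\|\le Cr,\qquad\|(EV)'-E\{z\psi_\tau(\varepsilon-z'\delta)\}\|\le Cr_h .
$$

The entries of $V-GW$ are uniformly sub-exponential. Lemma 2 therefore applies for large $A_2$, and it gives $|(EV)'-\Sigma\hat g|_\infty\le C\ell$. The rows of $\Delta$ lie in $A_1r_h\mathcal B$, so
$$\|\Psi(\beta_0)\|\le Cs_h^{1/2}r_h\ell+Cr_h^2\le Cr_h^2.$$

In the other two regimes, $\hat g=0$. By (P.1) and (P.2), the second term of (P.8) is

$$
-\Delta J\delta+O(r_hr^{1+\bar\alpha}).\tag{P.9}
$$

Since $\bar\alpha\ge\nu$ and $r<r_h<1$, the last term is $O(R_n)$. Both bandwidths satisfy $b\to0$ and $r\le b^{\alpha+1/2}$, so Lemma 3 applies. It remains to bound $\Delta J\delta$.

*Regime II.* Here $b^\alpha=r_hb^{-1/2}=r_h^\nu$. We have $\|J_b\|\le C$ and $\log|\mathcal T|/(nb)\le Cr_h^2/b\to0$. By (P.3), (P.4) and Lemma 2,
$$\|J_b-\hat M\Sigma\|_{\mathcal B}\le Cr_h^\nu,\qquad\|\hat M\|\le A_2.$$

Let $\hat\Sigma=\mathbb P_3(zz')$. The matrix $H_0$ is feasible in the definition of $\hat H$, and $\hat M$ is independent of fold 3. By (P.5),

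$$
|\hat M\hat\Sigma\Delta'|_\infty\le2|\hat M\,\mathbb P_3(zu')|_\infty\le C\ell,\qquad\|\hat M(\Sigma-\hat\Sigma)\|_{\mathcal B}\le Cr_h .
$$

The rows of $\Delta$ lie in $2A_1r_h\mathcal B$. Also $\delta\in A_1r\mathcal B$, because $s<s_h$. Insert
$$J=(J-J_b)+(J_b-\hat M\Sigma)+\hat M(\Sigma-\hat\Sigma)+\hat M\hat\Sigma$$
into $\delta'J\Delta'$. This gives

$$
\|\Delta J\delta\|\le Crr_h(r_h^\nu+r_h)+C\ell\|\delta\|_1\le C(rr_h^{1+\nu}+r^2).\tag{P.10}
$$

The proof of (P.10) uses only (A1)–(A3) and $s<s_h$.

*Regime III.* Here $rb^{-1/2}=r_hb^\alpha$ and $b^\alpha=(r/r_h)^\nu$. Let $B=E(\kappa uz')$, so that $\|B\|\le Cr_hb^\alpha$ by Lemma 3. Then $EV=B+(H_0-\tilde H)J_b$ has norm at most $Cr_h$, and $EW=J_b$ has smallest eigenvalue at least $1/(2C_0^2)$ for large $n$. Also $\ell^2/b\to0$. By (P.3) and Lemma 2,
$$|B+\Delta J_b|_\infty=|EV-\bar GJ_b|_\infty\le C\ell b^{-1/2}.$$
Therefore

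$$
\|\Delta J\delta\|\le\|\Delta(J-J_b)\delta\|+\|B\delta\|+C\ell b^{-1/2}\|\delta\|_1\le Crr_hb^\alpha=Cr^{1+\nu}r_h^{1-\nu}.
$$

In each regime, we now apply Lemma 4 on fold 4 and average over the four orderings. This proves (3.2). The eigenvalues of $\Omega$ are bounded above and away from zero, and $u$ has bounded fourth moments. Lyapunov's theorem gives the normal limit. ∎

### P3. Proof of Theorem 2

The notation introduced in this subsection is local. We take $d=1$. For larger $d$, append independent standard normal treatments with zero coefficients.

Let $\phi,\Phi$ be the standard normal density and distribution function, and let $t_\tau=\Phi^{-1}(\tau)$. Under the null law $P_0$, let $z_1=1$ and let $x,y,z_2,\dots,z_q$ be independent standard normal variables. Then $P_0\in\mathcal P_n$ and $\beta_0=0$.

Take two disjoint blocks of $q_1=\lfloor(q-1)/2\rfloor$ nonconstant coordinates. For $j=1,2$, independently draw a uniform subset $I_j$ of size $k_j\le s\vee s_h$ from block $j$. Put $I=(I_1,I_2)$ and $Z_j=k_j^{-1/2}\sum_{i\in I_j}z_i$. Let $E_0$ be expectation under $P_0$, and let $E_j$ be standard normal integration over $Z_j$ alone.

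**Lemma 5.** *Let $L=L(x,y,Z_1,Z_2)$ be a possibly signed function with $E_1E_2L=1$. Put $c_2=\epsilon/(4+2\epsilon)$, and suppose that*

$$
E_0(L-1)^2\le c_2k_1\ell^2,\qquad E_0(E_1L-1)^2\le c_2k_2\ell^2 .
$$

*Let $\bar L$ be the product of $L$ over the $n$ observations, averaged over $I$. Then $E_0|\bar L-1|\to0$.*

*Proof.* Expand $L=\sum_{i,j\ge0}L_{ij}(x,y)h_i(Z_1)h_j(Z_2)$ in orthonormal Hermite polynomials, so that $L_{00}=1$. Let $I^*$ be an independent draw, with corresponding function $L^*$, and let $o_j=|I_j\cap I_j^*|$. Separating the terms with $i\ge1$ from those with $i=0$, we get

$$
\begin{aligned}
E_0(LL^*)&=\sum_{i,j}E_0(L_{ij}^2)\Big(\frac{o_1}{k_1}\Big)^i\Big(\frac{o_2}{k_2}\Big)^j\\
&\le1+\frac{o_1}{k_1}E_0(L-1)^2+\frac{o_2}{k_2}E_0(E_1L-1)^2\le1+c_2\ell^2(o_1+o_2).
\end{aligned}
$$

The moment generating function of a hypergeometric variable is at most that of the corresponding binomial variable (Hoeffding (1963), Theorem 4). Since $k_j^2\le q^{1-2c_2}$,

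$$
E_0\bar L^2\le Eq^{c_2(o_1+o_2)}\le\exp\{(k_1^2+k_2^2)q^{c_2}/q_1\}\to1 .
$$

As $E_0\bar L=1$, the claim follows. ∎

*Step 1: Gaussian alternatives.* For small $a,\mu>0$, let

$$
x=aZ_1+u,\qquad y=\beta x+\mu Z_1+\sigma Z_0,\qquad\beta=-a\mu,\qquad\sigma^2=1-\mu^2(1-a^2),\tag{P.11}
$$

where $u\sim N(0,1-a^2)$, $Z_0\sim N(0,1)$ and $z$ are independent. Direct calculation gives $(x,y)\sim N(0,I_2)$. The squared multiple correlation of $Z_1$ with $(x,y)$ is $\varsigma^2=a^2+\mu^2(1-a^2)^2$. The likelihood ratio $L_1$ of (P.11) with respect to $P_0$ therefore satisfies

$$
E_1L_1=1,\qquad E_0(L_1-1)^2=\frac{\varsigma^2}{1-\varsigma^2}\le2(a^2+\mu^2).\tag{P.12}
$$

Take $k_1=(s\wedge s_h)-1$, $k_2=1$ and $a=\mu=c_3k_1^{1/2}\ell$, with $c_3$ small. These laws belong to $\mathcal P_n$, and they have $\beta\le-c(r\wedge r_h)^2$. By Lemma 5, the total variation distance between the mixture of their $n$-fold products and $P_0^n$ tends to zero.

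*Step 2: Heteroscedastic alternatives.* Suppose that $s<s_h$. Take $k_1=s_h$, $k_2=s-1$, and

$$
m=\min(r_h,r/r_h),\quad b=m^{2/(2\alpha+1)},\quad a=c_3r_h,\quad\zeta=c_3r,\quad\gamma=c_3b^\alpha,\quad\mu=\gamma\zeta .
$$

Then $\beta=-c_3^3rr_hm^\nu$ and $\zeta\le b$. Since $m^2\le r\le n^{-\epsilon/2}$, the numbers $b,\gamma,\zeta$ are bounded by a negative power of $n$.

The quantile function in (P.11) now depends on $Z_1$, which involves too many coordinates. We perturb the conditional law so that its $\tau$th quantile depends on $Z_2$ instead, while its average over $Z_2$ stays the same.

Let $\bar\sigma=(\sigma^2+\zeta^2)^{1/2}$ and $U=y-\beta x-\bar\sigma t_\tau$. Under (P.11), the distribution function of $U$ given $z$ is
$$F_0(v)=\Phi\{(v+\bar\sigma t_\tau-\mu Z_1)/\sigma\},$$
and $E_2F_0(\zeta Z_2)=\Phi(t_\tau-\mu Z_1/\bar\sigma)$.

Let $\chi$ be a smooth function that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\pi(t)$ be the multiple of $\operatorname{sgn}(t)I(|t|\le1)$ for which $E_2\{Z_2\pi(Z_2)\}=1$. Define

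$$
p=\frac{\tau-\Phi(t_\tau-\mu Z_1/\bar\sigma)}{\zeta},\qquad e=\tau-F_0(\zeta Z_2)-\zeta pZ_2\pi(Z_2),\qquad b_1=\min\{1,b(1+Z_1^2)\},
$$

$$
\Theta(v)=p\,\pi(Z_2)\,v\,\chi(v/b_1)+e\,\chi(v),\qquad F_1=F_0+\Theta .
$$

Since $E_2\pi(Z_2)=0$ and $E_2e=0$, we have $E_2\Theta(v)=0$ for all $v$. If $\pi(Z_2)\ne0$, then $|\zeta Z_2|\le b\le b_1$. Hence

$$
F_1(\zeta Z_2)=\tau\qquad\text{whenever }|\zeta Z_2|\le1.\tag{P.13}
$$

Taylor's formula gives

$$
|p|\le C\gamma|Z_1|,\qquad|p(Z_1)+p(-Z_1)|\le C\zeta Z_1^2,\qquad|e|\le C\zeta(1+|Z_1|+|Z_2|).\tag{P.14}
$$

Consider the event $\mathcal G=\{|Z_1|\vee|Z_2|\le\log n\}$, and let $n$ be large. On $\mathcal G$, the derivative $\Theta'$ is uniformly $o(1)$. It is supported in $[-2,2]$, where $F_0'\ge c$. Thus $F_1$ is a distribution function whose density is bounded above, and is bounded below on $[-2,2]$. Also $b_1=b(1+Z_1^2)$ on $\mathcal G$. Because $\alpha\ge1/2$, the Hölder norm of order $\alpha$ of $\Theta'$ is at most

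$$
C|p|b_1^{-\alpha}+C|e|\le C|Z_1|(1+Z_1^2)^{-\alpha}+o(1)\le C .
$$

Define $P_I$ as follows. Keep the law of $(x,z)$ in (P.11), and let $u$ be independent of $(z,U)$. Given $z$, let $U$ have distribution function $F_1$ on $\mathcal G$, and $\Phi(v-\zeta Z_2+t_\tau)$ off $\mathcal G$. By (P.13), the conditional $\tau$th quantile of $y$ is exactly
$$\beta x+\bar\sigma t_\tau+\zeta Z_2.$$
This has at most $s$ nonzero nuisance coefficients, and $H_0$ has $s_h$. The error is $\varepsilon=U-\zeta Z_2$. The preceding bounds give (A3), and $u$ is independent of $(z,\varepsilon)$. Thus $P_I\in\mathcal P_n$.

*Step 3: The alternatives of Step 2 are undetectable.* Let $\tilde P_I$ be the signed measure of total mass one obtained by using $F_1$ for every $z$. By (P.14) and the Gaussian tail bound,
$$\|P_I-\tilde P_I\|_1\le CE\{1_{\mathcal G^c}(1+|p|+|e|)\}=o(1/n).$$
Their $n$-fold products therefore differ by at most $\{1+o(1/n)\}^n-1=o(1)$ in $L_1$. It suffices to apply Lemma 5 to $L=d\tilde P_I/dP_0=L_1+L_2$, where

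$$
L_2=\Lambda\,\Theta'(y-\beta x-\bar\sigma t_\tau)/\phi(y)
$$

and $\Lambda$ is the ratio of the $N(aZ_1,1-a^2)$ density to $\phi$, evaluated at $x$. Since $E_2L_2=0$, we have $E_1E_2L=1$.

On the support of $L_2$, $1/\phi(y)\le C\exp(\beta^2x^2)$. By (P.14),

$$
\int\Theta'(v)^2dv\le C(p^2b_1+e^2)\le C(\gamma^2b+\zeta^2)(1+Z_1^4+Z_2^2).\tag{P.15}
$$

For small $a$, Gaussian integration gives $E_0\Lambda^4\le C$ and

$$
E_1(\Lambda-1)^2=(1-a^4)^{-1/2}\exp\Big(\frac{a^2x^2}{1+a^2}\Big)-1\le Ca^2(1+x^2)\exp(a^2x^2).\tag{P.16}
$$

Integrating first over $y$, and using (P.15) and the Cauchy–Schwarz inequality, we obtain

$$
E_0L_2^2\le C(\gamma^2b+\zeta^2).\tag{P.17}
$$

Averaging over $Z_1$ gives a smaller bound. The argument $v=y-\beta x-\bar\sigma t_\tau$ does not involve $Z_1$, and $b_1$ is even in $Z_1$. Only the even part of $p$ thus contributes to $E_1\Theta'(v)$, and (P.14) yields
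$$|E_1\Theta'(v)|\le C\zeta(1+|Z_2|)I(|v|\le2).$$
Moreover,
$$\{E_1(\Lambda\Theta')\}^2\le2(E_1\Theta')^2+2E_1(\Lambda-1)^2\,E_1(\Theta'^2).$$
With (P.15) and (P.16), this gives

$$
E_0(E_1L_2)^2\le C(\zeta^2+a^2\gamma^2b).\tag{P.18}
$$

Now $\gamma^2b=c_3^2m^2$, $m\le r_h$ and $r_hm\le r$. From (P.12), (P.17) and (P.18),

$$
E_0(L-1)^2\le Cc_3^2r_h^2,\qquad E_0(E_1L-1)^2\le Cc_3^2r^2,
$$

where $C$ does not depend on $c_3\le1$. Since $k_1\ell^2=r_h^2$ and $k_2\ell^2\ge r^2/2$, Lemma 5 applies for small $c_3$.

*Step 4: Conclusion.* If $s_h\le s$, then $R_n=(r\wedge r_h)^2$. Otherwise, $R_n\le r^2+rr_hm^\nu$. For each $n$, choose the construction with the larger $|\beta|$. We obtain laws in $\mathcal P_n$ with a common coefficient $\beta_n\le-cR_n$, such that the mixture of their $n$-fold products is at total variation distance $o(1)$ from $P_0^n$. Every estimator therefore has error at least $|\beta_n|/2$ with probability at least $1/2-o(1)$, either under $P_0$ or under one of these laws.

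For the parametric term, compare $P_0$ with $y=x/(2n^{1/2})+Z_0$ under the same design. The Kullback–Leibler divergence between the samples is $1/8$, so their total variation distance is at most $1/4$. Using the larger of the two separations proves (i).

For (ii), pass to a subsequence on which $n^{1/2}R_n\ge c$. Uniform asymptotic normality would make the probability of $\{T\le\beta_n\}$ tend to $1/2$ under the mixture, and hence under $P_0$. But $n^{1/2}\beta_n\le-c$ and $\Omega_{P_0}$ is bounded, so normality under $P_0$ keeps this probability bounded away from $1/2$. This is a contradiction. All the laws used belong to the stated subclass. ∎

### P4. Proof of Theorem 3

Identity (P.8) still holds. By (P.1), (P.2) and (A4′), its first term has norm at most

$$
C\omega_n\|\delta\|_1+Cr^{1+\bar\alpha}\le C\omega_ns\ell+Cr^{1+\bar\alpha}=o(n^{-1/2})+Cr^{1+\bar\alpha}.
$$

If $s_h\le s$, the second term has norm at most $Crr_h\le Cr^{1+\bar\alpha}$. If $s_h>s$, then (P.9) and (P.10), neither of which uses (A4), bound it by $C(r^{1+\bar\alpha}+rr_h^{1+\nu})$ w.h.p. Lemma 4, averaging and Lyapunov's theorem finish the proof as before. ∎

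### P5. Proof of Theorem 4

Condition on fold 1 and the event of Lemma 1. By (P.2),
$$|E(\kappa|w)-f(0|w)|\le C\{b+|w'(\tilde\theta-\theta_0)|\}^{1/2}.$$
Thus (P.1) gives $\|E\hat Q-Q\|\le C(b^{1/2}+r^{1/2}+r_h)\to0$. By (P.3), each entry of $\hat Q$ has variance at most $C/(nb)\to0$. Similarly, $\hat D-D=O_p(r_h+n^{-1/2})$. Since $\|Q^{-1}\|\le C_0^2$, the result follows. ∎
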